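\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Section Size for Soft Covering by Superposition Codes with Bernoulli or Gaussian Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider equal-power sparse superposition codes with $L$ sections of size $L^a$, used with uniform messages on the Gaussian channel at a fixed signal-to-noise ratio $v$. We determine when the channel output is indistinguishable from white Gaussian noise to an observer who knows the dictionary. For Shannon's random codebook, every rate above the capacity suffices. For a random Bernoulli or Gaussian dictionary, we show that the same holds if and only if $a\ge a_v$, where $a_v$ is the constant that Joseph and Barron introduced as a sufficient condition for least squares decoding. At every fixed rate above the capacity, the mutual information between the dictionary and the output is $L^{1-aF+o(1)}$ with an explicit $F$. The total variation distance from white noise tends to $0$ if $aF>1$ and to $1$ if $aF<1$. In the latter case it also tends to $1$ for every deterministic dictionary with the same power in each column and coherence $o(1/\ln L)$. As consequences, we obtain the exact leakage exponent of nested superposition codes on the Gaussian wiretap channel, and the sharp detection boundary of binary sparse regression with polynomial sparsity, against a null of the same variance, at every fixed signal-to-noise ratio.
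\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study the output distribution of sparse superposition codes with Bernoulli or Gaussian dictionary. We determine how large the dictionary must be for this distribution to look like that of Shannon's random codebook. The answer is a constant that already occurs, as a hypothesis, in the coding theorems for these codes.

A codeword of a sparse superposition code is $X\beta$. The dictionary $X$ has $n$ rows and $L$ sections of $M=L^a$ columns, and $\beta$ selects one column from each section. The purpose of the construction is to replace the $e^{nR}$ independent codewords of Shannon's ensemble by an object of polynomial size.

On the additive white Gaussian noise (AWGN) channel, Shannon's ensemble has two basic properties. At rates $R$ below the capacity $C$, it can be decoded. At rates above $C$, its output cannot be distinguished from white Gaussian noise, even if the codebook is known. The second property is called soft covering or resolvability \cite{Wyner,HV}. It underlies strong secrecy and stealth \cite{Hayashi,HK}.

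For superposition codes, the first property was proved by Joseph and Barron \cite{JB} with the Gaussian dictionary. It was extended to the Bernoulli dictionary in \cite{TKT}, sharpened in \cite{TT}, and extended to binomial dictionaries in \cite{TTbin}. The theorems in \cite{JB,TKT,TT} assume a lower bound on $a$. At rates close to $C$, that bound tends to
\begin{equation}\label{av}
a_v=\begin{cases}
\dfrac{4v(1+v)\ln(1+v)}{[(1+v)\ln(1+v)-v]^2}, & v\le v^*,\\[3mm]
\dfrac{(1+v)\ln(1+v)}{(1+v)\ln(1+v)-2v}, & v\ge v^*.
\end{cases}
\end{equation}
Here $v$ is the signal-to-noise ratio, and $v^*\approx15.8$ is the positive solution of $(1+v)\ln(1+v)=3v$. The constant arises there from absorbing a binomial coefficient in a union bound.

We show that $a_v$ is the exact threshold for the second property. Fix $v$, $a$ and $R>C$, give all sections the same power, and let the message be uniform. For a random Bernoulli or Gaussian dictionary, the output $Y$ satisfies
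\begin{equation}\label{intro}
I(X;Y)=L^{1-aF+o(1)},
\end{equation}
where $F$ is an explicit function of $R$ and $v$ that tends to $1/a_v$ as $R$ decreases to $C$. The output is asymptotically indistinguishable from noise if $aF>1$, and perfectly distinguishable if $aF<1$. The second conclusion also holds for every deterministic dictionary with the same power in each column and coherence $o(1/\ln L)$. Thus no design in this class has a better threshold than independent random signs.

The closest earlier results concern detection in sparse regression. Ingster \cite{Ingster} and Donoho and Jin \cite{DJ} found the detection boundary for sparse Gaussian mixtures. It was carried over to regression with many more observations than nonzero coefficients in \cite{ITV,ACP}, in a regime that corresponds to vanishing rate and signal-to-noise ratio. Reeves, Xu and Zadik \cite{RXZ} showed, for Gaussian designs, that the capacity is the detection threshold when $a>1$ and the signal-to-noise ratio is sufficiently large. Bandeira et al.\ \cite{FP} obtained the curve $aF=1$, in the limit $v\to\infty$, as the threshold for low-degree polynomial tests. Our theorems concern all tests and every fixed $v$. They show that the only obstructions are the capacity and the mixture boundary, and that the two meet at $a=a_v$.

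The upper bound in (\ref{intro}) applies Hayashi's method \cite{Hayashi} to each subset of sections, as in resolvability for multiple access channels \cite{Steinberg}. For the Bernoulli dictionary, the comparison with the Gaussian case in \cite{TT} costs a factor $\exp\{O(n/\sqrt L)\}$, which would hide (\ref{intro}). We replace it by a comparison that costs $M^{o(1)}$ for each section in the subset. The converse for deterministic dictionaries combines a Hermite polynomial of logarithmic degree with a resampling argument.

Section \ref{sec2} describes the codes and the problem. Section \ref{sec3} states the results and derives them from several lemmas. These lemmas are proved in Section \ref{sec4}.

\section{Sparse superposition codes}\label{sec2}

Information is measured in nats. We write $\varphi_\tau$ for the density of $N(0,\tau^2)$ and $\varphi=\varphi_1$. Relative entropy is denoted by $D$, and total variation distance, with values in $[0,1]$, by $\TV$. The letter $K$ denotes constants that do not depend on $L$. An event has \emph{overwhelming probability} if its complement has probability $O(L^{-c})$ for every $c$.

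\subsection{Problem setting}
The channel adds to the codeword a noise vector $\epsilon$ with $n$ independent $N(0,\sigma^2)$ coordinates. The average power of the codeword is $P$, and $v=P/\sigma^2\in(0,\infty)$ is fixed. We choose the scale so that $P+\sigma^2=1$. Then
\[
P=\frac{v}{1+v},\qquad C=\frac12\ln(1+v)=-\frac12\ln(1-P).
\]

\subsection{Coding}
The dictionary has $N=LM$ columns $X_1,\dots,X_N\in\mathbb R^n$, divided into $L$ sections of size $M$. The vector $\beta\in\{0,1\}^N$ has one nonzero entry in each section. It is uniform and independent of $X$, and we say that column $j$ is \emph{sent} if $\beta_j=1$. The output is
\[
Y=X\beta+\epsilon .
\]
All limits are taken as $L\to\infty$ with
\[
\frac{\ln M}{\ln L}\to a\in(0,\infty),\qquad \frac{L\ln M}{n}\to R\in(0,\infty).
\]
We put
\begin{equation}\label{gamma}
\gamma=\frac{P}{2R},\qquad s^2=\frac{nP}{L}=(2\gamma+o(1))\ln M .
\end{equation}
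Since $2C>P$, we have $\gamma<1$ whenever $R\ge C$.

By a \emph{random dictionary} we mean one whose entries are independent copies of $\sqrt{P/L}\,\xi$, where $\xi$ has a fixed distribution with
\begin{equation}\label{subg}
\E\xi^2=1,\qquad \E e^{t\xi}\le e^{t^2/2}\quad(t\in\mathbb R).
\end{equation}
This includes the Bernoulli dictionary ($\xi=\pm1$ with equal probabilities), the Gaussian dictionary and the binomial dictionaries. Expanding (\ref{subg}) at $t=0$ shows that $\E\xi=\E\xi^3=0$.

\subsection{Decoding and detection}
The least squares decoder outputs an admissible $\hat\beta$ that minimizes $\|Y-X\hat\beta\|$. A block error is the event $\hat\beta\ne\beta$.

An observer who knows $X$ may also try to decide whether $Y$ comes from the code at all. Let $P_X$ be the distribution of $Y$ given $X$, and let $Q=N(0,I_n)$. The smallest possible sum of the two error probabilities of a test between them is $1-\TV(P_X,Q)$.

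For a random dictionary, let $p_m$ be the density of the sum of $m$ entries and one noise coordinate. Without conditioning on $X$, the coordinates of $Y$ are independent with density $p_L$. Hence
\begin{equation}\label{ident}
\E D(P_X\|Q)=I(X;Y)+nD(p_L\|\varphi).
\end{equation}
The last term is zero for the Gaussian dictionary. The left side also equals $nC-I(\beta;Y|X)$, the amount by which the code falls short of the capacity in mutual information.

\subsection{Performance}
For $0<\gamma<1$, define
\begin{align}
F(\gamma)&=\max_{0\le\lambda\le1}\{\lambda(1-\gamma)-\lambda^2\gamma\}\nonumber\\
&=\begin{cases}1-2\gamma,&\gamma\le1/3,\\ (1-\gamma)^2/(4\gamma),&\gamma\ge1/3.\end{cases}\label{F}
\end{align}
This function decreases strictly from $1$ to $0$. The maximum is attained at $\lambda_*=\min\{1,(1-\gamma)/(2\gamma)\}$. Substitution in the two cases gives
\begin{equation}\label{Fid}
F(\gamma)=1+2\gamma\lambda_*^2-\gamma(1+\lambda_*)^2\ \ge\ \gamma\lambda_*^2 .
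\end{equation}
The constant (\ref{av}) is
\[
a_v=\frac1{F(\gamma_v)},\qquad \gamma_v=\frac{P}{2C}=\frac{v}{(1+v)\ln(1+v)} .
\]
Both $\gamma_v$ and $a_v$ are decreasing in $v$.

For the Gaussian and Bernoulli dictionaries, \cite{JB,TKT,TT} prove the following. If $R<C$ and $a$ is at least a certain quantity $a_{v,L}$, then the probability that least squares decoding is wrong in a fixed positive fraction of the sections is exponentially small. The limit of $a_{v,L}$ is $(R/C)a_v$ \cite[Lemma 5]{JB}. Our proofs do not use these facts.

\section{Main results}\label{sec3}

We first give the order of the divergence.

\begin{thm}\label{thm1}
For a random dictionary, every $a>0$ and every $R>C$,
\[
I(X;Y)=L^{1-aF(\gamma)+o(1)} .
\]
Moreover, $\E D(P_X\|Q)=I(X;Y)+O(L^{-1}\ln L)$.
\end{thm}

Define
\[
R_*=\begin{cases}
\infty,& a\le1,\\[1mm]
\max\Bigl\{C,\ \dfrac{aP}{a-1}\Bigr\},&1<a\le3,\\[3mm]
\max\Bigl\{C,\ \dfrac{aP}{2(\sqrt{1+a}-1)^2}\Bigr\},&a\ge3.
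\end{cases}
\]
By (\ref{F}), $R>R_*$ holds exactly when $R>C$ and $aF(\gamma)>1$. Likewise, $R<R_*$ holds exactly when either $R<C$, or $R\ge C$ and $aF(\gamma)<1$. In particular, $R_*=C$ if and only if $a\ge a_v$.

\begin{thm}\label{thm2}
For a random dictionary,
\[
\E\,\TV(P_X,Q)\to\begin{cases}0,&R>R_*,\\ 1,&R<R_*.\end{cases}
\]
\end{thm}

{\it Remark:} The lower bound in Theorem \ref{thm1} and the case $R<R_*$ of Theorem \ref{thm2} hold for any distribution of $\beta$ that is independent of $X$, with $R$ still denoting the limit of $(L\ln M)/n$. An outer code chosen independently of the dictionary therefore does not remove the obstruction.

One might hope to do better by designing the dictionary, for example so that the first few moments of the codeword are exactly Gaussian. The next theorem rules this out for incoherent designs.

\begin{thm}\label{thm3}
Take any sequence of deterministic dictionaries with $\|X_j\|^2=nP/L$ for all $j$ and
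\[
\mu:=\max_{j\ne j'}\frac{|\ip{X_j}{X_{j'}}|}{\|X_j\|\,\|X_{j'}\|}=o\Bigl(\frac1{\ln L}\Bigr).
\]
If $R<R_*$, then $\TV(P_X,Q)\to1$.
\end{thm}

{\it Remark:} Every dictionary with entries $\pm\sqrt{P/L}$ satisfies the norm condition. The Bernoulli dictionary has $\mu=O(\sqrt{(\ln n)/n})$ with probability tending to one, so it belongs to this class and attains the best threshold in it. We make no claim about $R=R_*$, about more coherent dictionaries or unequal powers, or about encoders whose distribution of $\beta$ depends on $X$.

We state four consequences. The first identifies the meaning of $a_v$.

\begin{cor}\label{cor1}
Take a random dictionary with $a\ge a_v$. Then the block error probability of least squares decoding tends to $0$ for every $R<C$, and $\E D(P_X\|Q)\to0$ for every $R>C$. If instead $a<a_v$, then $R_*>C$ and soft covering fails for all $R\in(C,R_*)$, both for random dictionaries and for those of Theorem \ref{thm3}.
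\end{cor}

We do not claim that $a\ge a_v$ is necessary for decoding alone.

Next consider the Gaussian wiretap channel. The receiver and the eavesdropper have signal-to-noise ratios $v_B>v_E$ and capacities $C_B>C_E$, and the secrecy capacity is $C_B-C_E$ \cite{LH}. We use the nested codes of \cite{VTmulti}. Each section is divided into bins of $M_0$ columns. A uniform secret $w$ selects one bin in each section, and the encoder selects a uniform column in each of these bins. Suppose that $\ln M_0/\ln L\to a_0$ and $(L\ln M_0)/n\to R_0$, so that the secret has rate $R-R_0$. Let $Z$ be the output of the eavesdropper.

\begin{cor}\label{cor2}
For a random dictionary and $C_E<R_0<R<C_B$,
\[
I(w;Z|X)=L^{1-a_0F(\gamma_0)+o(1)},\qquad \gamma_0=\frac{v_E}{2R_0(1+v_E)} .
\]
If $a_0\ge a_{v_E}$, this leakage and the receiver's block error probability both tend to $0$, so the codes achieve the secrecy capacity with strong secrecy. If $a_0<a_{v_E}$, the leakage tends to infinity whenever $R_0$ is close enough to $C_E$.
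\end{cor}

The third consequence concerns regression without sections.

\begin{cor}\label{cor3}
Let $X$ be a random dictionary, and let $\beta$ be uniform over all vectors in $\{0,1\}^N$ with $L$ ones. Given $(X,Y)$, consider testing $Y=X\beta+\epsilon$ against the hypothesis that $Y\sim Q$ is independent of $X$. The smallest sum of the two error probabilities tends to $1$ if $R>R_*$, and to $0$ if $R<R_*$.
\end{cor}

The last one concerns lossy compression. For the Gaussian dictionary, the rate-distortion function was attained with equal powers in \cite{VTrd}, for more general sources but under a lower bound on $a$.

\begin{cor}\label{cor4}
Let the source $Y_0\sim Q$ be independent of a random dictionary. For every $a>0$ and every $R>\frac12\ln(1/\sigma^2)$,
\[
\limsup\ \frac1n\E\min_\beta\|Y_0-X\beta\|^2\le\sigma^2 .
\]
\end{cor}

The proofs for random dictionaries use four lemmas. The first compares densities. It takes the place of the comparison between sums and integrals in \cite{TT}. The role of condition (\ref{subg}) in such density bounds is known from \cite{BCG,BG}.

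\begin{lem}\label{lemA}
Let $0\le m\le L$ and $\varsigma\ge\sigma$, and put $\tau^2=mP/L+\varsigma^2$. Write the density of the sum of $m$ entries and an independent $N(0,\varsigma^2)$ variable as $f\varphi_\tau$. Then, for all $y$,
\[
f(y)\le\frac1\sigma,\qquad |f(y)-1|\le\frac{Km}{L^2}(1+y^4),
\]
where $K$ depends only on $v$.
\end{lem}

The second lemma bounds the information that $k$ sections carry about one output coordinate. Its error term is negligible even for $k=1$.

\begin{lem}\label{lemB}
Let $x$ be a sum of $k$ entries, let $W$ be independent of $x$ with density $p_{L-k}$, and put $b=kP/L$. Define
\begin{align*}
G_k(\lambda)&=\E\Bigl(\frac{p_{L-k}(W)}{p_L(x+W)}\Bigr)^{\lambda},\\
\Gamma_\lambda(b)&=(1-b)^{-\lambda/2}(1-\lambda^2b)^{-1/2}.
\end{align*}
For fixed $\lambda\in(0,1)$, uniformly in $1\le k\le L$,
\[
\ln G_k(\lambda)\le\ln\Gamma_\lambda(b)+o(1)\,b .
\]
\end{lem}

For the third lemma, let
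\[
{\cal T}=\Bigl\{y\in\mathbb R^n:\ \Bigl|\frac{\|y\|^2}{n}-1\Bigr|\le\frac1{\ln n},\ \|y\|_\infty\le\ln n\Bigr\}.
\]

\begin{lem}\label{lemC}
For fixed $t>0$, uniformly in $y\in{\cal T}$,
\[
\Pr[\ip{X_1}{y}>ts^2]=M^{-\gamma t^2+o(1)} .
\]
\end{lem}

\begin{lem}\label{lemD}
For a random dictionary with $a\ge a_v$ and $R<C$, the block error probability of least squares decoding tends to $0$.
\end{lem}

Two more lemmas concern the deterministic dictionaries of Theorem \ref{thm3}. For these, put
\[
u_j=X_j/s,\qquad V_j=\ip{Y}{u_j},\qquad U_j=V_j-s\beta_j .
\]
Thus $V_j$ is the score of column $j$, and $U_j$ is this score without the contribution of the column itself.

\begin{lem}\label{lemE}
Suppose that dictionaries as in Theorem \ref{thm3} satisfy $\TV(P_X,Q)\le1-c$ with a fixed $c>0$. Then there is a set $J$ of at least $N-L$ columns with the following properties, uniformly over distinct $j,j'\in J$. The variance of $U_j$ tends to $1$. For each fixed $A$ and all complex $z,z'$ with $|z|,|z'|\le As$,
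\begin{equation}\label{laplace}
\E e^{zU_j+z'U_{j'}}=\exp\Bigl\{\frac{z^2+z'^2}{2}+o(s^2)\Bigr\}.
\end{equation}
Formula (\ref{laplace}) also holds conditionally on any possible value of $\beta_j$ or of $(\beta_j,\beta_{j'})$.
\end{lem}

\begin{lem}\label{lemF}
In the setting of Lemma \ref{lemE}, fix $\eta>0$ and $t>0$ with $\gamma t^2<\min\{1,1/a\}$. There is a set ${\cal G}\subset\mathbb R^n$ with $Q({\cal G})\to1$ such that the following event has probability tending to $0$ under the code: $Y\in{\cal G}$, and fewer than $L^{1-\eta}M^{-\gamma t^2}$ sent columns $j\in J$ have $U_j>ts$.
\end{lem}

\subsection{Proof of Theorem \ref{thm1}}
Lemma \ref{lemA} gives $D(p_L\|\varphi)\le\int(f-1)^2\varphi\le K/L^2$. Since $n=O(L\ln L)$, the second assertion follows from (\ref{ident}).

First we bound $I(X;Y)$ from above. For a set $S$ of sections, let $X_S$ be the sum of the columns sent in $S$, and put
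\[
w_S=M^{-|S|}\prod_{i=1}^n\frac{p_{L-|S|}(Y_i-X_{S,i})}{p_L(Y_i)} .
\]
The density of $P_X$ at $Y$ is $M^{-L}\sum_{\beta'}\prod_i\varphi_\sigma(Y_i-(X\beta')_i)$. At most $M^{L-|S|}$ vectors $\beta'$ agree with $\beta$ in exactly the sections of $S$. For each of them, the average of the product over the unsent columns is $\prod_ip_{L-|S|}(Y_i-X_{S,i})$. Jensen's inequality, applied to the unsent columns, therefore gives
\[
I(X;Y)\le\E\ln\Bigl(1+\sum_{S\ne\emptyset}w_S\Bigr).
\]
Because $\ln(1+x+x')\le\ln(1+x)+\ln(1+x')$ for $x,x'\ge0$, small and large sets may be treated separately. For a family ${\cal S}$ of sets and $0<\lambda<1$, subadditivity of $x\mapsto x^\lambda$ and Jensen's inequality give
\begin{multline}\label{hay}
\E\ln\Bigl(1+\sum_{S\in{\cal S}}w_S\Bigr)\\
\le\frac1\lambda\ln\Bigl(1+\sum_{S\in{\cal S}}M^{-\lambda|S|}G_{|S|}(\lambda)^n\Bigr).
\end{multline}

Fix $\eta>0$, and choose $\lambda\in(0,1)$ with $\lambda(1-\gamma)-\lambda^2\gamma>F(\gamma)-\eta$. We have $\ln\Gamma_\lambda(b)=(\lambda+\lambda^2)b/2+O(b^2)$ and $nb=ks^2$. By Lemma \ref{lemB} and (\ref{gamma}), there is $\kappa>0$ such that, for large $L$,
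\[
M^{-\lambda k}G_k(\lambda)^n\le M^{-k(F(\gamma)-2\eta)}\qquad(1\le k\le\kappa L).
\]
By the binomial theorem, the sets with $|S|\le\kappa L$ contribute at most
\[
\frac L\lambda\ln\bigl(1+M^{-F(\gamma)+2\eta}\bigr)\le\frac L\lambda M^{-F(\gamma)+2\eta}.
\]

For the larger sets we use another value of $\lambda$. The function $\ln\Gamma_\lambda$ is convex and vanishes at $0$, so
\[
\ln\Gamma_\lambda(b)\le\frac kL\Bigl(\lambda C-\frac12\ln(1-\lambda^2P)\Bigr).
\]
As $R>C$, the expression in parentheses is smaller than $\lambda R$ for small $\lambda$. Hence $M^{-\lambda k}G_k(\lambda)^n\le e^{-cn}$ for all $k>\kappa L$, with some $c>0$. There are $2^L=e^{o(n)}$ sets, so their contribution in (\ref{hay}) is exponentially small. Since $\eta$ is arbitrary, $I(X;Y)\le LM^{-F(\gamma)+o(1)}$.

Second we bound $I(X;Y)$ from below. The columns are independent, so
\begin{equation}\label{super}
I(X;Y)\ge\sum_{j=1}^NI(X_j;Y).
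\end{equation}
Consider the event
\[
E_j=\{\ip{X_j}{Y}>(1+\lambda_*)s^2\}.
\]
Let $q_0$ and $q_1$ be its probabilities given $\beta_j=0$ and $\beta_j=1$. The value $q_0$ is also the probability of $E_j$ under the product of the marginal distributions of $X_j$ and $Y$.

By (\ref{subg}) and Bernstein's inequality, the following hold with overwhelming probability: $\|X_j\|^2=(1+o(1))s^2$, $Y\in{\cal T}$, and $Y-X_S\in{\cal T}$ for a given set $S$ with $|S|\le L^{1-\eta}$. If $j$ is sent, then $\ip{X_j}{Y}=\|X_j\|^2+\ip{X_j}{Y-X_j}$, and $Y-X_j$ is independent of $X_j$. Lemma \ref{lemC} thus gives
\[
q_0=M^{-\gamma(1+\lambda_*)^2+o(1)},\qquad q_1=M^{-\gamma\lambda_*^2+o(1)} .
\]
The probability of $E_j$ is $q=q_0+(q_1-q_0)/M$. Since $\gamma(1+2\lambda_*)\le1$, we have $q\le q_0M^{o(1)}$. By data processing, $I(X_j;Y)$ is at least the binary divergence of $q$ from $q_0$, which equals
\[
\int_{q_0}^q\frac{q-t}{t(1-t)}\,dt\ge\frac{(q-q_0)^2}{2q}=M^{-1-F(\gamma)+o(1)} .
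\]
The last step uses (\ref{Fid}). Summation in (\ref{super}) proves the theorem.

If $\beta$ is not uniform, the probabilities $\Pr[\beta_j=1]$ still have average $1/M$. Convexity of the binary divergence then gives the same lower bound.

\subsection{Proof of Theorem \ref{thm2}}
For $R>R_*$, apply Theorem \ref{thm1} and Pinsker's inequality.

Suppose next that $R<C$. The argument in this case applies to every dictionary. For small $\eta>0$, let ${\cal A}$ be the set of $y$ such that $\|y\|^2\ge(1-\eta)n$ and $\|y-X\beta'\|^2>(\sigma^2+\eta)n$ for all admissible $\beta'$. Then $P_X({\cal A})\to0$. A ball of squared radius $(\sigma^2+\eta)n$ has volume at most $(2\pi e(\sigma^2+\eta))^{n/2}$. Bounding the density of $Q$ on $\|y\|^2\ge(1-\eta)n$, we obtain
\[
1-Q({\cal A})\le o(1)+M^L\bigl((\sigma^2+\eta)e^\eta\bigr)^{n/2}.
\]
This tends to $0$ for small $\eta$, because $\sigma^2=e^{-2C}$.

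Finally, suppose that $R\ge C$ and $aF(\gamma)<1$. We use a counting test, as in \cite{DJ,FP}. Let $T$ be the number of events $E_j$ that occur, and let $q_0(y)=\Pr[\ip{X_1}{y}>(1+\lambda_*)s^2]$. Put
\[
\Delta=L^{1-2\eta}M^{-\gamma\lambda_*^2}.
\]
By Lemma \ref{lemC} and (\ref{Fid}), for small $\eta>0$ and uniformly on ${\cal T}$,
\begin{equation}\label{delta}
\Delta\to\infty,\qquad Nq_0(y)=o(\Delta^2),\qquad Lq_0(y)=o(\Delta).
\end{equation}
The test declares that the code is present if $T>Nq_0(Y)+\Delta$.

If $Y\sim Q$ is independent of $X$, then $T$ is binomial given $Y$. By Chebyshev's inequality and (\ref{delta}), the probability of a false alarm tends to $0$.

Under the code, the unsent columns are independent of $Y$, and for the same reason they contribute $Nq_0(Y)+o(\Delta)$ in probability. It remains to show that the sent columns contribute at least $2\Delta$. Take a set $S$ of $\lfloor L^{1-\eta}\rfloor$ sections, and put $W=Y-X_S$. For a column $j$ sent in $S$,
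\[
\ip{X_j}{Y}=\|X_j\|^2+\ip{X_j}{X_S-X_j}+\ip{X_j}{W}.
\]
Given $X_j$, the middle term is sub-Gaussian with variance parameter at most $L^{-\eta}\|X_j\|^2$. With overwhelming probability, the first two terms therefore add up to $(1+o(1))s^2$ for all such $j$. Given $W\in{\cal T}$, the events $\ip{X_j}{W}>(\lambda_*+\eta')s^2$ are independent. By Lemma \ref{lemC}, their expected number is at least $L^{\eta/2}\Delta$ if $\eta'>0$ is small. So at least $2\Delta$ of them occur with probability tending to one. This argument holds for each fixed $\beta$, and it completes the proof.

\subsection{Proof of Theorem \ref{thm3}}
The case $R<C$ was treated above. Let $R\ge C$ and $aF(\gamma)<1$. If the theorem fails, then $\TV(P_X,Q)\le1-c$ along a subsequence. We restrict attention to that subsequence and take $J$ from Lemma \ref{lemE}.

The counting test cannot be analyzed as before, since the unsent columns are no longer independent of $Y$. We replace the indicator by a polynomial that suppresses their correlations.

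Put $B(t)=(1+t)^2/4-t^2/2$, so that $B'(t)=(1-t)/2$. By (\ref{Fid}), we can fix $\lambda\in(0,\lambda_*)$ with $a(1+2\gamma\lambda^2-\gamma(1+\lambda)^2)<1$. In view of (\ref{gamma}), this means that
\begin{equation}\label{signal}
Le^{B(\lambda)s^2}\ge N^{1/2+c'}
\end{equation}
for some $c'>0$ and all large $L$. Let $d$ be an even integer with $2\sqrt d=(1+\lambda+o(1))s$. Since $\lambda<1$, we have $d\le s^2$ for large $L$. Let $h=h_d$ be the normalized Hermite polynomial, defined by
\begin{equation}\label{gen}
e^{zy-z^2/2}=\sum_{m\ge0}h_m(y)\frac{z^m}{\sqrt{m!}} .
\end{equation}
We use three classical facts.
\begin{enumerate}
\item For all real $y$, $|h(y)|\le e^{y^2/4}$ \cite{Indritz}.
\item All zeros of $h$ are real and lie in $(-2\sqrt d,2\sqrt d)$ \cite{Szego}. Outside this interval, $h$ is positive and increasing in $|y|$.
\item If $y=2\sqrt d\cosh\theta$ and $\theta$ stays in a compact subset of $(0,\infty)$, then \cite[Theorem 8.22.9]{Szego}
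\[
\ln h(y)=\frac{y^2}4-\frac d2(\sinh2\theta-2\theta)+o(d).
\]
\end{enumerate}
Our statistic is
\[
T=\sum_{j\in J}h(V_j).
\]
Under $Q$, its second moment is
\begin{equation}\label{null}
\sum_{j,j'\in J}\ip{u_j}{u_{j'}}^d\le N+N^2\mu^d\le2N,
\end{equation}
because $\mu\to0$ and $d$ is of order $\ln N$. Under the code, we divide $T$ into three parts.

{\it Unsent columns.} Let $T_0$ be their contribution. For them $V_j=U_j$. Take distinct $j,j'\in J$ and condition on $\beta_j=\beta_{j'}=0$. By (\ref{gen}), the expectation of $h(U_j)h(U_{j'})$ is $d!$ times the coefficient of $z^dz'^d$ in
\[
e^{-(z^2+z'^2)/2}\,\E e^{zU_j+z'U_{j'}} .
\]
Cauchy's estimate on $|z|=|z'|=As$ and (\ref{laplace}) bound its absolute value by
\[
d!\,(As)^{-2d}e^{o(s^2)}\le A^{-2d}e^{o(s^2)} .
\]
This is at most $1/N$ if the constant $A$ is large. For $j=j'$, the same generating function is $e^{zz'+o(s^2)}$, by (\ref{laplace}) with arguments $(z+z',0)$. Cauchy's estimate on $|z|=|z'|=\sqrt d$ then gives
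\[
\E[h(U_j)^2\mid\beta_j=0]\le d!\,d^{-d}e^{d+o(s^2)}=N^{o(1)} .
\]
Consequently $\E T_0^2\le N^{1+o(1)}$.

{\it Negative terms from sent columns.} Let $T_-$ be the sum of their absolute values. For a sent column, $V_j=s+U_j$. The term $h(V_j)$ can be negative only if $|V_j|<2\sqrt d$, and its absolute value is at most $e^{V_j^2/4}$. By (\ref{laplace}) and Chernoff's bound,
\[
\Pr[\pm U_j\ge ts\mid\beta_j=1]\le e^{-(t^2/2+o(1))s^2}
\]
uniformly for bounded $t\ge0$. Divide the range $-2-\lambda-o(1)\le U_j/s\le\lambda+o(1)$ into $O(s)$ intervals of length $1/s$. Since $B$ is increasing on this range, we obtain
\[
\E T_-\le Le^{(B(\lambda)+o(1))s^2}.
\]

{\it Positive terms from sent columns.} Let $T_+$ be their sum. Take $t\in(\lambda,\lambda_*)$. In the third fact, the point $y=(1+t)s$ corresponds to $\theta=O(\sqrt{t-\lambda})$. Hence
\[
\ln h((1+t)s)\ge\Bigl(\frac{(1+t)^2}{4}-K(t-\lambda)^{3/2}-o(1)\Bigr)s^2,
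\]
with $K$ independent of $t$. As $B'(\lambda)>0$, we may fix $t$ so close to $\lambda$ that
\[
3\nu:=B(t)-K(t-\lambda)^{3/2}-B(\lambda)>0 .
\]
By (\ref{Fid}), $\gamma t^2<F(\gamma)<\min\{1,1/a\}$. We can therefore apply Lemma \ref{lemF} with a small $\eta$. Apart from an event of vanishing probability, $Y\in{\cal G}$ implies
\[
T_+\ge L^{1-\eta}M^{-\gamma t^2}h((1+t)s)\ge Le^{(B(\lambda)+2\nu)s^2}.
\]

Now let ${\cal A}={\cal G}\cap\{T\le Le^{(B(\lambda)+\nu)s^2}\}$. By (\ref{signal}) and (\ref{null}), $Q({\cal A})\to1$. Under the code, $T=T_0-T_-+T_+$. The three estimates, (\ref{signal}) and Markov's inequality show that $P_X({\cal A})\to0$. This contradicts $\TV(P_X,Q)\le1-c$.

\subsection{Proofs of the corollaries}
Corollary \ref{cor1} follows from the three theorems and Lemma \ref{lemD}.

In Corollary \ref{cor2}, $Z$ is independent of $w$ when $X$ is not given. Therefore
\[
I(w;Z|X)=I(X;Z|w)-I(X;Z).
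\]
Given $w$, the code has a random dictionary with section size $M_0$ and rate $R_0$. So Theorem \ref{thm1} evaluates both terms. The second has a strictly smaller exponent, because $a=a_0R/R_0>a_0$ and $F$ is decreasing. This gives the formula for the leakage, and the statements about its limit follow from the definition of $a_{v_E}$. If $a_0\ge a_{v_E}$, then $a>a_{v_B}$, and Lemma \ref{lemD} applies to the receiver.

For Corollary \ref{cor3}, permute the columns uniformly at random. This turns the code into the model of the corollary and leaves the null hypothesis unchanged. It cannot increase the total variation distance, which settles the case $R>R_*$. For $R<R_*$, use the tests from the proof of Theorem \ref{thm2}. The counting test does not refer to the sections. In the other test, $M^L$ is replaced by $\binom NL\le(eM)^L=e^{n(R+o(1))}$.

In Corollary \ref{cor4}, the assumption is $R>C$. By Talagrand's inequality \cite{Talagrand}, $Y\sim P_X$ and $Y_0\sim Q$ have a coupling with mean squared distance at most $2D(P_X\|Q)$. Hence
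\[
\Bigl(\E\min_\beta\|Y_0-X\beta\|^2\Bigr)^{1/2}\le\sigma\sqrt n+\bigl(2\E D(P_X\|Q)\bigr)^{1/2}.
\]
The last term is $o(\sqrt n)$ by Theorem \ref{thm1}.

\section{Proofs of lemmas}\label{sec4}

\subsection{Proof of Lemma \ref{lemA}}
The function $\psi(\zeta)=e^{-\zeta^2/2}\E e^{\zeta\xi}$ is entire, and (\ref{subg}) gives
\[
|\psi(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}.
\]
The function $\psi-1$ vanishes to order at least four at $0$, and its absolute value is at most $3$ on the unit disc. The maximum principle inside the disc and the last bound outside it yield $|\psi(\zeta)-1|\le3|\zeta|^4e^{(\operatorname{Im}\zeta)^2/2}$. Summing a geometric series, we get
\begin{equation}\label{psim}
|\psi(\zeta)^m-1|\le3m|\zeta|^4e^{m(\operatorname{Im}\zeta)^2/2}.
\end{equation}

The variable in the lemma has moment generating function $e^{\tau^2z^2/2}\psi(z\sqrt{P/L})^m$. Fourier inversion along the line $\operatorname{Re}z=y/\tau^2$ gives
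\[
f(y)=\E\,\psi(\zeta)^m,\qquad \zeta=\sqrt{\frac PL}\Bigl(\frac y{\tau^2}+\frac{ig}{\tau}\Bigr),
\]
where $g\sim N(0,1)$. Since $\varsigma^2\ge1-P$, we have $m(\operatorname{Im}\zeta)^2\le Pg^2$. Thus $f(y)\le\E e^{Pg^2/2}=1/\sigma$. By (\ref{psim}) and $\tau\ge\sigma$,
\[
|f(y)-1|\le\frac{Km}{L^2}\,\E\bigl[(y^2+g^2)^2e^{Pg^2/2}\bigr].
\]
As $P<1$, this proves the lemma.

\subsection{Proof of Lemma \ref{lemB}}
Put $\tau^2=1-b$ and
\[
r(x,y)=\frac{p_{L-k}(y-x)}{p_L(y)},\qquad r_0(x,y)=\frac{\varphi_\tau(y-x)}{\varphi(y)} .
\]
Let $\E_1$ and $\E_0$ denote expectation when $y$ is independent of $x$ with density $p_L$ and $\varphi$, respectively. Define
\[
\Psi(t)=t^{1+\lambda}-1-(1+\lambda)(t-1)\qquad(t\ge0).
\]
Then $0\le\Psi(t)\le t^{1+\lambda}+1$ and $|\Psi'(t)|\le2|t-1|$. Since $\E_1r=1$,
\[
G_k(\lambda)=\E_1r^{1+\lambda}=1+\E_1\Psi(r).
\]

We begin with $r_0$. For $0<\lambda\le1$, a Gaussian integral gives
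\[
\int r_0^{1+\lambda}\varphi\,dy=\frac{(1-b)^{-\lambda/2}}{\sqrt{1+\lambda b}}\exp\Bigl\{\frac{\lambda(1+\lambda)x^2}{2(1+\lambda b)}\Bigr\}.
\]
For $0\le t<1/b$ and an independent $g\sim N(0,1)$, (\ref{subg}) implies $\E e^{tx^2/2}=\E e^{\sqrt t\,gx}\le(1-tb)^{-1/2}$. It follows that $\E_0r_0^{1+\lambda}\le\Gamma_\lambda(b)$. Using $\E_0r_0=1$, and also the case $\lambda=1$, we obtain
\begin{equation}\label{r0}
\E_0\Psi(r_0)\le\Gamma_\lambda(b)-1,\qquad \E_0(r_0-1)^2\le\frac b{1-b}.
\end{equation}
Both bounds are $O(b)$, since $b\le P<1$.

Let $\Omega=\{|x|\le\ln L,\ |y|\le\ln L\}$ and $\delta=(\ln L)^4/L$. On $\Omega$, Lemma \ref{lemA} gives $p_L=(1+O(\delta))\varphi$ and $r=(1+O(\delta))r_0$. The bound on $\Psi'$ then yields
\[
|\Psi(r)-\Psi(r_0)|\le K\delta r_0\bigl(|r_0-1|+\delta r_0\bigr).
\]
By (\ref{r0}) and the Cauchy--Schwarz inequality,
\[
\E_1[\Psi(r);\Omega]\le\Gamma_\lambda(b)-1+O(\delta\sqrt b+\delta^2).
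\]
The error is $o(b)$ uniformly, because $b\ge P/L$ and $\delta\sqrt L\to0$.

It remains to treat the complement of $\Omega$. The set $\Omega$ has overwhelming probability both when $x$ and $y$ are independent and under the joint distribution $y=x+W$. Under the latter, for any $\lambda'\in(\lambda,1)$, Lemma \ref{lemA} gives
\[
\E r^{\lambda'}\le K\int p_L(y)^{1-\lambda'}dy\le K .
\]
By H\"older's inequality, $\E_1[r^{1+\lambda};\Omega^c]=\E[r^\lambda;\Omega^c]$ is $O(L^{-c})$ for every $c$. The same is then true of $\E_1[\Psi(r);\Omega^c]$. We conclude that $G_k(\lambda)\le\Gamma_\lambda(b)+o(b)$, and the lemma follows from $\Gamma_\lambda\ge1$.

\subsection{Proof of Lemma \ref{lemC}}
For fixed real $\theta$ and $y\in{\cal T}$,
\[
\ln\E e^{\theta\ip{X_1}{y}}=\frac{\theta^2P\|y\|^2}{2L}+\sum_{i=1}^n\ln\psi\bigl(\theta y_i\sqrt{P/L}\bigr).
\]
The first term is $(\theta^2/2+o(1))s^2$, and the sum is $O(nL^{-2}\ln^4n)=o(1)$. By the G\"artner--Ellis theorem \cite{DZ}, the probability in the lemma is $\exp\{-(t^2/2+o(1))s^2\}$. This holds along every sequence of points of ${\cal T}$, hence uniformly. Now use (\ref{gamma}).

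\subsection{Proof of Lemma \ref{lemD}}
Fix a set of $l=\alpha L$ sections. Fewer than $M^l$ codewords differ from the sent one in exactly these sections, and their columns in these sections are independent of the sent columns and the noise. Gallager's bound \cite[Section 5.6]{Gallager} shows that, for $0<\lambda\le1$, the probability that one of them is at least as close to $Y$ as the sent codeword is at most
\[
M^{\lambda l}\Bigl(\int\bigl(\E\,\varphi_\sigma(y-x)^{1/(1+\lambda)}\bigr)^{1+\lambda}dy\Bigr)^n,
\]
where $x$ is a sum of $l$ entries. For Gaussian $x$, the integral equals $(1+\alpha v/(1+\lambda))^{-\lambda/2}$. The function $\varphi_\sigma^{1/(1+\lambda)}$ is proportional to $\varphi_\varsigma$ with $\varsigma^2=(1+\lambda)\sigma^2$. By Lemma \ref{lemA}, the integral for general $x$ is thus at most $1+Kl/L^2$ times its Gaussian value. The bound becomes
\begin{equation}\label{gal}
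M^{(\lambda+o(1))l}\Bigl(1+\frac{\alpha v}{1+\lambda}\Bigr)^{-\lambda n/2}.
\end{equation}

For small $\alpha$, let $\lambda$ be the maximizer in (\ref{F}) at $\gamma_v$, and put $\omega=\gamma_v(1+\lambda)$. The inequality $\ln(1+v)\le v/\sqrt{1+v}$ gives $v/(2C)\ge1/\gamma_v$. Since $R<C$,
\[
\lambda\Bigl(\frac{v}{2R(1+\lambda)}-1\Bigr)>\lambda\Bigl(\frac1\omega-1\Bigr)\ge\lambda(1-\omega)=\frac1{a_v}.
\]
Hence there are $\kappa,\eta>0$ such that (\ref{gal}) is at most $L^{-(1+\eta)l}$ for $l\le\kappa L$. Summed over all sets of these sizes, this gives at most $(1+L^{-1-\eta})^L-1\to0$.

For $\alpha>\kappa$, choose $\lambda$ so small that $\frac12\ln(1+v/(1+\lambda))>R$. By concavity in $\alpha$, (\ref{gal}) is at most $e^{-cn}$ for some $c>0$. The number of sets is $e^{o(n)}$, so the lemma follows.

\subsection{Proof of Lemma \ref{lemE}}
Let $g_{lj}$ be the inner product of $u_j$ with the column sent in section $l$, except that $g_{lj}=0$ when that column is $j$ itself. Then
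\begin{equation}\label{Udec}
U_j=\ip{\epsilon}{u_j}+\sum_{l=1}^Lg_{lj},\qquad |g_{lj}|\le\mu s=o(1/s),
\end{equation}
and the vectors $(g_{lj})_j$ are independent over $l$. Write $m_j=\E U_j$ and $\Sigma_{jj'}=\operatorname{Cov}(U_j,U_{j'})$.

Select a bounded number of distinct columns, in a way that may depend on $L$. Under $Q$, their scores converge in distribution to $N(0,I)$. Under the code, their scores equal the corresponding $U_j$ with probability $1-O(1/M)$. The central limit theorem applies to (\ref{Udec}), because the terms $g_{lj}$ are uniformly small and $\Sigma_{jj}\ge\sigma^2$. If one of the selected $|m_j|$ or $\Sigma_{jj}$ tended to infinity along a subsequence, then $|V_j|$ would tend to infinity in probability. This is excluded by $\TV(P_X,Q)\le1-c$.

Along a further subsequence, the selected means and covariances therefore converge to some $m$ and $\Sigma$, and the scores converge to $N(m,\Sigma)$. Total variation is lower semicontinuous under weak convergence, so $N(m,\Sigma)$ is within $1-c$ of $N(0,I)$. Their Hellinger affinity is then at least $c$. In a basis of eigenvectors of $\Sigma$, with eigenvalues $\theta_i$, this reads
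\[
\prod_i\Bigl(\frac{2\sqrt{\theta_i}}{1+\theta_i}\Bigr)^{1/2}\exp\Bigl\{-\frac{m_i^2}{4(1+\theta_i)}\Bigr\}\ge c .
\]
Each factor is at most $1$. Thus all $\theta_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $c$. Taking logarithms, we obtain
\begin{equation}\label{frob}
\|m\|^2+\|\Sigma-I\|_F^2\le K_c,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The constant $K_c$ does not depend on the number of selected columns.

Fix $\eta>0$. Call $\{j\}$ bad if $|m_j|>\eta$ or $|\Sigma_{jj}-1|>\eta$, and call a pair $\{j,j'\}$ bad if $|\Sigma_{jj'}|>\eta$. For large $L$ there cannot be $\lfloor K_c/\eta^2\rfloor+1$ disjoint bad sets, since their union would violate (\ref{frob}). Remove the union of a maximal family of disjoint bad sets. This deletes at most $2K_c/\eta^2$ columns and leaves no bad set. Letting $\eta$ tend to $0$ sufficiently slowly, we obtain a set $J$ with $|J|\ge N-L$ on which, uniformly,
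\begin{equation}\label{mom}
m_j\to0,\qquad \Sigma_{jj}\to1,\qquad \Sigma_{jj'}\to0\quad(j\ne j').
\end{equation}

Now put $\zeta_l=zg_{lj}+z'g_{lj'}$ and $\bar\zeta_l=\zeta_l-\E\zeta_l$. We have $|\zeta_l|\le2A\mu s^2=o(1)$, so
\[
\ln\E e^{\zeta_l}=\E\zeta_l+\tfrac12\E\bar\zeta_l^{\,2}+o(1)\,\E|\bar\zeta_l|^2 .
\]
By (\ref{mom}), $\sum_l\E|\bar\zeta_l|^2=O(s^2)$. Summing over $l$, adding the exact contribution of the noise and using (\ref{mom}) again, we obtain (\ref{laplace}).

Conditioning on $\beta_j$ or $(\beta_j,\beta_{j'})$ preserves the independence of the sections. It changes at most two of the factors $\E e^{\zeta_l}$, and each factor is $1+o(1)$ before and after the change. So (\ref{laplace}) remains valid.

\subsection{Proof of Lemma \ref{lemF}}
For a small $\delta>0$, put $y_0=(t+2\delta)s$ and
\[
p=\Pr[N(0,1)>y_0]=M^{-\gamma(t+2\delta)^2+o(1)} .
\]
By the assumption on $t$, we can choose $\delta$ so that $Mp\to\infty$, $L^{1-\delta}p\to\infty$ and, for large $L$,
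\begin{equation}\label{enough}
L^{1-\delta}p/8\ge L^{1-\eta}M^{-\gamma t^2}.
\end{equation}

Let ${\cal G}$ be the set of outputs for which at least $Np/2$ scores exceed $y_0$. Under $Q$, two scores are standard normal with correlation at most $\mu$ in absolute value. The derivative of their joint tail probability with respect to the correlation is their joint density at $(y_0,y_0)$. The covariance of the two indicators is therefore at most
\[
\mu e^{-y_0^2/(1+\mu)}=O(\mu s^2)\,p^2=o(p^2).
\]
Since $Np\to\infty$, Chebyshev's inequality gives $Q({\cal G})\to1$.

Under the code, we generate the message in two stages. First draw a uniform message $\beta'$. Then mark each section independently with probability $L^{-\delta}$, and draw the column of each marked section again, uniformly and independently. The resulting message $\beta$ is uniform. Let $U'_j$ be defined like $U_j$, from $\beta'$ and the same noise $\epsilon$.

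By (\ref{Udec}), $U_j-U_j'$ is a sum of $L$ independent symmetric terms, each bounded by $2\mu s$. For $j\in J$, its variance is at most $2L^{-\delta}\Sigma_{jj}\le4L^{-\delta}$. Bernstein's inequality gives, with some $c_\delta>0$,
\[
\Pr[|U_j-U_j'|>\delta s]\le2\exp\bigl\{-c_\delta\min(s^2L^\delta,\,1/\mu)\bigr\}.
\]
Because $\mu\ln L\to0$, we have with overwhelming probability
\begin{equation}\label{stable}
|U_j-U'_j|\le\delta s\quad\text{for all }j\in J .
\end{equation}

Let $H=\{j\in J:U_j'>(t+\delta)s\}$. This set is determined by $(\beta',\epsilon)$. If $Y\in{\cal G}$, then at least $Np/2-2L$ unsent columns in $J$ have $U_j=V_j>y_0$. Since $Np/L=Mp\to\infty$, this and (\ref{stable}) imply $|H|\ge Np/4$.

Condition on any value of $(\beta',\epsilon)$ for which $|H|\ge Np/4$. The number of sections that are marked and receive a column of $H$ is a sum of independent indicators, with mean
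\[
L^{-\delta}|H|/M\ge L^{1-\delta}p/4\to\infty .
\]
With probability tending to one uniformly, it is at least $L^{1-\delta}p/8$. Each of these columns is sent and belongs to $J$, and under (\ref{stable}) it satisfies $U_j>ts$. Together with (\ref{enough}), this proves the lemma.

\end{document}
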